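\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Sharp Bounds on the Cost of Gridding in\\
Stability Analysis of Coupled Parabolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gridding tests for a coupled parabolic system replace the reaction matrix
by a piecewise constant or piecewise affine function and keep one error
bound per cell. We determine the worst-case number $N$ of cells needed
before these data imply stability, whatever Lyapunov function is used.
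Fix a bounded open set in $\R^m$, $m\ge2$, and consider two components with
unit diffusion, reaction matrices of norm at most $\beta$, and stability
margin $\gamma$. If $\beta$ is large and $\gamma/\beta$ is small, then
$\log N$ is of exact order $\beta^{m/2}\log(\beta/\gamma)$. The same law
governs the overshoot and the inverse relative stability radius. The lower
bound comes from a smooth coefficient for which the rightmost eigenvalue
has a Jordan block of size proportional to $\beta^{m/2}$.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^m$ be nonempty, bounded, and open, and consider the
coupled parabolic system
\begin{equation}\label{eq:PDE}
\begin{cases}
\partial_tz=A\Delta z+B(x)z&\text{in }\Omega\times(0,\infty)\\
z=0&\text{on }\partial\Omega\times(0,\infty)\\
z(\cdot,0)=z^0&\text{in }\Omega
\end{cases}
\end{equation}
with $A\in\R^{n\times n}$ and $B\in L^\infty(\Omega)^{n\times n}$.
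Wakaiki \cite{Wakaiki} derived stability conditions for \eqref{eq:PDE} in
the form of linear matrix inequalities (LMIs), adapting a gridding method
from sampled-data control \cite{Fujioka}. The set $\Omega$ is split into
$N$ cells, $B$ is approximated on each cell by a constant or affine
function, and the error is treated as a norm-bounded uncertainty. The
examples in \cite{Wakaiki} leave a gap to the true stability threshold and
show a strong dependence on $N$, and Lyapunov functions with integral
kernels are proposed there as a way to gain accuracy. In this paper, we ask
how much any such refinement can achieve.

Semidefinite programming tests for parabolic equations have been developed
with weighted norms \cite{Valmorbida} and with integral kernels
\cite{Gahlawat,Peet}. Once $B$ has been gridded, however, every test is
limited by the sensitivity of the spectrum to errors in $B$. Put
$\beta=\|B\|_{L^\infty}$. The classical determinant argument
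\cite{Markus,Sjostrand} bounds the resolvent at distance $\gamma$ from the
spectrum by $\exp(C\beta^{m/2}\log(\beta/\gamma))$. In the other direction,
the pseudomodes of Davies \cite{Davies} and of Dencker, Sj\"ostrand, and
Zworski \cite{DSZ} give resolvents of size $\exp(c\beta^{1/2})$ for
analytic potentials. Meshkov's example gives $\exp(c\beta^{2/3})$ for
cut-off resolvents in the plane \cite[Appendix~C]{DGS}, without locating
the spectrum. Matching the upper bound within the class \eqref{eq:PDE}
raises three difficulties:
(i) About $\beta^{m/2}$ eigenvalues must merge into one Jordan block, with
no eigenvalue to their right.
(ii) Only a bounded multiplication operator is at our disposal.
(iii) Diffusion couples all parts of $\Omega$ in both directions, whereas a
long Jordan block is destroyed by exponentially small feedback.

We overcome these difficulties for $m\ge2$, $n=2$, $A=I$, and all large
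$\beta$. We construct a smooth $B_*$ with $\|B_*\|_{L^\infty}\le\beta/2$
whose rightmost eigenvalue is $0$ and has a Jordan block of size
$K\ge c\beta^{m/2}$. Thus $B_*+bI$ gives a stable system exactly when
$b<0$. Yet a gridding test with $N$ cells can certify stability only if
\begin{equation}\label{eq:gap}
b<-c\beta N^{-2/K}.
\end{equation}
This holds for cells of any shape and for any Lyapunov function. Together
with the determinant bound, it determines the logarithm of the worst-case
number of cells up to a constant factor.

Two ideas in the construction have precedents. Doubling a Jordan block by
one-way coupling of two copies is known for finite resonator networks
\cite{Zhong}; see also \cite{Znojil} for Jordan blocks of discrete
Schr\"odinger operators. Realizing a finite spectral model approximately and
then removing the error by transversality goes back to Colin de Verdi\`ere
\cite{CdV}. Our contribution is a doubling step for \eqref{eq:PDE} that can
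be repeated indefinitely with bounded coefficients and bounded volume per
eigenvalue.

Section~II defines the quantities to be estimated, and Section~III gives the
upper bound. Section~IV constructs the Jordan block. Section~V deduces the
lower bound.

\paragraph*{Notation}
Function spaces are complexified when spectra are discussed. Coefficients
are real unless stated otherwise. The norm of a coefficient is its
$L^\infty$ norm, and unmarked operator norms are taken on $L^2$. We write
$|S|$ for the Lebesgue measure of a set, $e_1,\dots,e_m$ for the standard
basis of $\R^m$, and $e_{m+1}:=e_1$. Eigenvalues are counted with algebraic
multiplicity.

\section{Preliminaries}
We use the coercivity condition of \cite{Wakaiki}.
\begin{assumption}\label{as:A}
For some $\alpha>0$, we have $\zeta^\top A\zeta\ge\alpha\|\zeta\|^2$ for all
$\zeta\in\R^n$.
\end{assumption}

The Dirichlet operator $L_B:=A\Delta+B$ then has compact resolvent and
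generates an analytic semigroup. Hence \eqref{eq:PDE} is exponentially
stable if and only if the largest real part $\omega(B)$ of its eigenvalues
is negative. In that case, the \emph{stability radius} and the
\emph{overshoot} are
\[
r(B):=\inf\{\|F\|:F\in L^\infty(\Omega)^{n\times n},\ \omega(B+F)\ge0\},
\qquad M(B):=\sup_{t\ge0}\|e^{tL_B}\|.
\]
Duhamel's formula and Gronwall's inequality give
\begin{equation}\label{eq:Duhamel}
\omega(B+F)\le M(B)\|F\|.
\end{equation}

\begin{definition}[Grid description]
A grid description of $B$ with $N$ cells consists of a measurable partition
$\Omega_1,\dots,\Omega_N$ of $\Omega$, affine functions
$\mathbf B_k:\R^m\to\R^{n\times n}$, and numbers $\rho_k\ge0$ such that
\begin{equation}\label{eq:grid}
\|B(x)-\mathbf B_k(x)\|\le\rho_k\qquad
\text{a.e. }x\in\Omega_k,\quad k=1,\dots,N.
\end{equation}
A coefficient $\widetilde B$ is consistent with the description if it also
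satisfies \eqref{eq:grid}. The description is conclusive if
$\omega(\widetilde B)<0$ for every consistent $\widetilde B$. We denote by
$N(B)$ the least number of cells in a conclusive description.
\end{definition}

A \emph{gridding test} is a sufficient condition for stability whose only
information about $B$ is a grid description. Theorems~III.3 and~IV.6 of
\cite{Wakaiki} are gridding tests. A gridding test can succeed only on a
conclusive description, so it needs at least $N(B)$ cells.

\section{Upper Bound on the Number of Cells}
We first put the determinant argument \cite{Markus,Sjostrand} in the form
that we need. Let $n_\beta$ be $n$ times the number of Dirichlet eigenvalues
of $-\Delta$ that do not exceed $4\beta/\alpha$. The heat trace bound
$\operatorname{tr}e^{t\Delta}\le|\Omega|(4\pi t)^{-m/2}$ at
$t=\alpha/(4\beta)$ gives
$n_\beta\le e\,n|\Omega|(\beta/\pi\alpha)^{m/2}$.

\begin{theorem}\label{thm:upper}
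Let Assumption~\ref{as:A} hold. Suppose that $\|B\|\le\beta$ and
$\omega(B)\le-\gamma$, where $0<\gamma\le\beta$, and put
$\Theta:=(12\beta/\gamma)^{22n_\beta}$. Then
\[
r(B)\ge\beta/\Theta,\qquad M(B)\le\Theta,\qquad N(B)\le(7\Theta)^{n^2}.
\]
\end{theorem}
\begin{proof}
1. Let $\Pi$ be the orthogonal projection onto the $n_\beta$ modes just
counted, and put $\widetilde L:=L_B-4\beta\Pi$. Then
$\re(\widetilde Lz,z)\le-3\beta\|z\|^2$. If $n_\beta=0$, the bounds on $r$
and $M$ follow at once, so assume $n_\beta\ge1$ in steps 1--3. For
$\re\lambda\ge-\beta$, the resolvent $\widetilde R$ of $\widetilde L$ has
norm at most $(\re\lambda+3\beta)^{-1}$. The matrix
$F(\lambda):=I-4\beta\Pi\widetilde R\Pi$ on the range of $\Pi$ has norm at
most $3$. It is singular exactly at the eigenvalues of $L_B$, and elsewhere
the resolvent $R$ of $L_B$ satisfies
\begin{equation}\label{eq:RF}
R=\widetilde R+4\beta\widetilde RF^{-1}\Pi\widetilde R,\qquad
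\Pi R=F^{-1}\Pi\widetilde R.
\end{equation}

2. Fix $\lambda_0$ with $\re\lambda_0\ge0$. On the closed unit disc, define
$f(\xi):=3^{-n_\beta}\det F(\lambda_0+5\beta+6\beta\xi)$. Then $|f|\le1$ and
$|f(0)|\ge6^{-n_\beta}$. The zeros $\xi_j$ of $f$ are at distance at least
$\gamma/(6\beta)$ from $\xi_0:=-5/6$. By the Poisson--Jensen formula,
$-\log|f|=h+\sum_jg(\cdot,\xi_j)$, where $h\ge0$ is harmonic and $g$ is the
Green function of the disc. Harnack's inequality gives $h(\xi_0)\le11h(0)$,
and $g(\xi_0,\xi_j)\le21g(0,\xi_j)$ if $|\xi_j|>11/12$. For the other zeros,
$g(\xi_0,\xi_j)\le\log(12\beta/\gamma)$ and $g(0,\xi_j)\ge1/12$. Hence
\[
-\log|f(\xi_0)|\le12\log(12\beta/\gamma)\,n_\beta\log6\le\log\Theta.
\]
It follows that
$\|F(\lambda_0)^{-1}\|\le3^{n_\beta-1}/|\det F(\lambda_0)|\le\Theta/3$.

3. By \eqref{eq:RF}, $\|R\|\le\Theta/\beta$ on the closed right half-plane,
so $r(B)\ge\beta/\Theta$. Plancherel's theorem and \eqref{eq:RF} give
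$\|\Pi z\|_{L^2(0,\infty;L^2)}\le(\Theta/3)(6\beta)^{-1/2}\|z^0\|$.
Duhamel's formula for $L_B=\widetilde L+4\beta\Pi$ then yields
$M(B)\le1+2\Theta/9\le\Theta$.

4. The ball of radius $\beta$ in $\R^{n\times n}$ can be covered by at most
$(1+6\Theta)^{n^2}$ balls of radius $\beta/(3\Theta)$. Partition $\Omega$
according to the first ball containing $B(x)$, and take the centers as the
$\mathbf B_k$. Every consistent coefficient is within
$2\beta/(3\Theta)<r(B)$ of $B$, so this description is conclusive.
\end{proof}

\section{Construction of a Long Jordan Block}
From now on, $m\ge2$, $n=2$, and $A=I$. We construct coefficients
$B_0,B_1,\dots$ on $\R^m$, called \emph{modules}, such that $\Delta+B_s$ has
a Jordan block of size $2^s$ and $B_s=-I$ outside a set of diameter
$O(2^{s/m})$. The module $B_{s+1}$ contains two mirror copies of $B_s$. A
link reads the sum of their outputs and feeds it back to them with opposite
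signs. This doubles the order of the pole of the resolvent, up to errors
that we then remove exactly.

\subsection{Parameters and building blocks}
Set
\[
\vartheta:=2^{1/(2m)},\quad\eta:=\frac{\vartheta-1}{10},\quad J:=4m+6,\quad
\kappa:=\frac{23(J+3)}{\vartheta-1},\quad
\sigma:=\frac{\eta}{200\vartheta\kappa},\quad
p:=\lceil100(m+1)\vartheta\kappa\rceil.
\]
Note that $\vartheta<6/5$ and $\eta<1/50$. For a large number $d_0$, put
\[
K_s:=2^s,\qquad d_s:=\vartheta^sd_0,\qquad E_s:=e^{\sigma d_s},\qquad
H_s:=E_s^\kappa.
\]
These choices ensure that
\begin{equation}\label{eq:param}
H_{s+1}=H_sE_s^{23(J+3)},\qquad
E_s^{-p/(m+1)}\le H_{s+1}^{-100}=e^{-\eta d_s/2}.
\end{equation}
In this section, $c,C>0$ depend only on $m$, and $o(1)$ tends to zero as
$d_0\to\infty$, \emph{uniformly in $s$}. In particular,
$K_s\le E_s^{o(1)}$. All statements are made for $d_0$ sufficiently large,
depending only on $m$.

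For a compact convex set $S$, let $\chi_{S,s}$ be the indicator of its
$(\eta d_s+1)$-neighborhood, convolved with a fixed nonnegative radial
mollifier supported in the unit ball. This function equals $1$ within
distance $\eta d_s$ of $S$ and vanishes beyond distance $2\eta d_s$. We use
three building blocks.

\emph{Wires.} A wire of level $s$ along a segment $S$ is the coefficient
$-I$ with $(1-\sigma^2)\chi_{S,s}$ added to one diagonal entry.

\emph{Couplers.} Fix a real $\psi\in C_0^\infty$, supported in the unit ball,
with integral $1$ and vanishing moments of orders $1,\dots,p-1$. A coupler
of level $s$ at $y$, of strength $\varepsilon$ with
$|\varepsilon|\le E_s^{-1}$, is the function
$\zeta(x):=\varepsilon\delta^{-m}\psi((x-y)/\delta)$ with
$\delta:=E_s^{-1/(m+1)}$, placed in an off-diagonal entry. It \emph{reads}
one component and \emph{writes} to the other. Its norm is $o(1)$, and its
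Lipschitz constant is at most $C$. By Taylor's theorem and \eqref{eq:param},
\begin{equation}\label{eq:point}
\Big|\int\zeta f\,dx-\varepsilon f(y)\Big|\le CH_{s+1}^{-100}\|f\|_{C^p},
\end{equation}
where the norm is taken on the unit ball about $y$.

\emph{Wells.} Fix smooth nonnegative radial functions $\chi_0$ and
$\chi_1\ne0$, supported in the balls of radii $2$ and $1/2$, with
$\chi_0=2-\|x\|^2$ on the unit ball. Choose $\mu>0$ so that the top of the
spectrum of $L_\infty:=\Delta-\sigma^2+\mu\chi_0$ is $0$. This is a simple
eigenvalue with a positive normalized eigenfunction $\varphi_\infty$. The
remaining spectrum lies in $(-\infty,-c_0]$ for some $c_0\in(0,\sigma^2]$.
A well is a translate of $\mu\chi_0$ in the $(1,1)$ entry. If the wells have
centers $x_j$, a \emph{control} is a function
$V=\sum_jv_j\chi_1(\cdot-x_j)$ added to the $(1,1)$ entry. We allow complex
$v_j$ in estimates, but the controls built into modules are real.

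\subsection{Geometry of the modules}
The module $B_s$ has $K_s$ wells, centered in a box
$Q_s=\prod_j[0,\ell_j]$. The \emph{depth} of a point is its distance from
$Q_s$ in the maximum norm. We label the faces of $Q_s$ by $(\pm,j)$. The face
$(-,j)$ has base point $o=0$, and the face $(+,j)$ has base point
$o=\ell_je_j$. To each face we attach
\[
\text{an \emph{output tip} }o+d_s(\pm e_j+\tfrac12e_{j+1})
\quad\text{and an \emph{input tip} }o+d_s(\pm e_j-\tfrac12e_{j+1}).
\]
The first component is \emph{active} for even $s$, and the second for odd
$s$. The other component is \emph{passive}.

We start with $Q_0=\{0\}$ and
\[
B_0:=-I+\diag\big((1-\sigma^2)\chi_{[-d_0,d_0]^m,0}+\mu\chi_0+v\chi_1,\ 0\big),
\]
where $v=o(1)$ is chosen below. Given $B_s$, let $i:=1+(s\bmod m)$. Reflect
$B_s$ in the hyperplane $x_i=\ell_i+2d_s$, and obtain $Q_{s+1}$ by replacing
$\ell_i$ with $2\ell_i+4d_s$. Let $x_*$ and $y_*$ be the output and input
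tips of the face $(+,i)$ of $Q_s$. The \emph{pieces} of $B_{s+1}$ are the
original (copy~1), its reflection (copy~2), and the following wires. Wires,
couplers, and the words active and passive refer here to level $s$.
\begin{itemize}
\item \emph{The link.} One passive wire joins $x_*$ to its reflection, and
another joins $y_*$ to its reflection. An active wire, the crossbar, joins
their midpoints. Six couplers of strength $\pm E_s^{-1}$ lead from both
copies into the ends of the first wire, from its midpoint into the crossbar,
from the crossbar into the midpoint of the second wire, and from the ends of
that wire into both copies. The coupler writing to copy~2 is negative. The
sign of the coupler writing to the crossbar is chosen below, and the other
signs are positive.
\item \emph{The leads.} Each new tip has the form $o+d_{s+1}\xi$, where
$o+d_s\xi$ is a tip of the same kind of one of the copies. That copy is
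copy~2 for the face $(+,i)$ and copy~1 otherwise. A passive wire joins these
two points. At the old tip, a coupler of strength $E_s^{-5}$ leads from the
copy to the wire for an output, and from the wire to the copy for an input.
\end{itemize}
There are $J$ new couplers. We define $B_{s+1}$ by adding to $-I$ the
deviations of all pieces from $-I$, the new couplers, and a real control of
norm at most $H_{s+1}^{-79}$, which is also chosen below. The accumulated
controls thus have norm $o(1)$.

The \emph{$k$th support} of a piece is the union of the supports of the
$k$th row and column of its deviation from $-I$.

\begin{lemma}\label{lem:geom}
For $k=1,2$, the $k$th supports of distinct pieces of $B_{s+1}$ are at least
$\eta d_s$ apart. Moreover, $B_s$ has the following properties:
\begin{enumerate}
\item[(i)] $B_s+I$ vanishes at depth greater than $(1+2\eta)d_s$. At depth
greater than $(1-4\eta)d_s$, only its active diagonal entry can be nonzero.
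That entry equals $1-\sigma^2$ within distance $2$ of each tip.
\item[(ii)] $B_s$ is smooth, its norm and Lipschitz constant are at most
$C$, and the sides of $Q_s$ are at most $Cd_02^{s/m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Property (i) holds for $s=0$. Assume it at level $s$, and write $d=d_s$. The
supports of the copies are at least $(2-4\eta)d$ apart. With respect to both
copies, the axes of the passive wires have depth at least $d$, and the axis
of the crossbar has depth $2d$. By (i), all wires are therefore separated
from the copies in their own component.

The axis of a lead lies at least $d$ beyond its face of $Q_{s+1}$. The axes
of the link and of the leads of other faces lie at most $\vartheta d/2$
beyond that face. The axes of the two leads of one face are at least $d$
apart, as are those of the two passive wires of the link. This proves the
separation.

With respect to $Q_{s+1}$, the leads have depth at most
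$(\vartheta+2\eta)d$. Everything else has depth at most
$(1+2\eta)d\le(1-4\eta)\vartheta d$. This gives (i) at level $s+1$. The
summands in each entry have disjoint supports, apart from the controls, which
gives the uniform bounds in (ii). Finally, each side is updated by
$\ell\mapsto2\ell+4d_s$ once in $m$ steps, while $d_{s+m}=\sqrt2\,d_s$.
\end{proof}

\subsection{Spectral estimates}
We call a domain \emph{admissible} at level $s$ if it is $\R^m$, or an open
set containing all points of depth at most $3d_s$ and equipped with the
Dirichlet condition.

\begin{lemma}\label{lem:count}
Let $F$ be a complex coefficient with $\|F\|\le c_0/10$. On an admissible
domain, the spectrum of $\Delta+B_s+F$ in $\re\lambda\ge-c_0/2$ consists of
exactly $K_s$ eigenvalues.
\end{lemma}
\begin{proof}
Deleting $F$, the couplers, and the controls leaves a self-adjoint operator
$L$. Within distance $d_0/2$ of a well, its first component is a translate
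of $L_\infty$. Its potentials are otherwise at most $-\sigma^2$. Choose a
partition of unity $\sum_j\theta_j^2=1$ with
$\sum_j\|\nabla\theta_j\|^2\le Cd_0^{-2}$, consisting of one function for each
of these disjoint balls and one that vanishes near the wells. The
localization formula
\[
(Lz,z)=\sum_j(L\theta_jz,\theta_jz)+\sum_j\int\|\nabla\theta_j\|^2\|z\|^2dx
\]
shows that $L\le o(1)$, and that $L\le-c_0+o(1)$ on a subspace of codimension
$K_s$. Cut-off translates of $\varphi_\infty$ span a $K_s$-dimensional space
on which $L\ge-o(1)$. By the min-max principle, $L$ has $K_s$ eigenvalues of
size $o(1)$, and its other spectrum lies below $-c_0+o(1)$. Restore the
deleted terms continuously. The spectrum stays within $c_0/10+o(1)$ of that
of $L$, and the rank of the Riesz projection for $|\lambda|<c_0/2$ does not
change.
\end{proof}

\begin{lemma}\label{lem:wire}
Let $g_\lambda$ be the resolvent kernel of a wire of level $s$ in its own
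component, where $|\lambda|\le E_0^{-1/4}$. If $x,y$ are within distance $2$
of its axis and $\eta d_s\le\|x-y\|\le3d_s/2$, then
$E_s^{-2}\le|g_\lambda(x,y)|\le1$.
\end{lemma}
\begin{proof}
Let $\Gamma_\lambda$ be the kernel of $(\lambda+\sigma^2-\Delta)^{-1}$. The
asymptotics of modified Bessel functions give
$|\Gamma_\lambda(x)|=e^{-(\sigma+o(1))\|x\|}$ for $\|x\|\ge\eta d_s/2$. By
domination of heat kernels, $|g_\lambda|$ and $|\Gamma_\lambda|$ are at most
$\Gamma_{\re\lambda}$. The resolvent identity therefore bounds
$|g_\lambda(x,y)-\Gamma_\lambda(x-y)|$ by the integral of
$\Gamma_{\re\lambda}(x-\xi)\Gamma_{\re\lambda}(\xi-y)$ over the points $\xi$
at distance at least $\eta d_s$ from the axis. At these points,
$\|x-\xi\|+\|\xi-y\|\ge\|x-y\|+cd_s$. Hence
$g_\lambda(x,y)=(1+o(1))\Gamma_\lambda(x-y)$.
\end{proof}

The next lemma allows us to neglect diffusion between separated pieces.

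\begin{lemma}\label{lem:decouple}
Let $H=H_s$. For $j=0,1$, let $\iota_j$ be an isometry from a Hilbert space
$\mathcal Y$ into the space of an operator $\mathcal A_j$, and let
$F_j:=(\lambda-\mathcal A_j)^{-1}$ have norm at most $2$. Let $Z$ act on
$\mathcal Y$ with $\|Z\|\le C$, and write
$R_j:=(\lambda-\mathcal A_j-\iota_jZ\iota_j^*)^{-1}$. Suppose that
\[
\|\iota_1^*F_1\iota_1-\iota_0^*F_0\iota_0\|\le CH^{-100},\qquad
\|R_0\|\le2H^2.
\]
Then $R_1$ exists,
$\|\iota_1^*R_1\iota_1-\iota_0^*R_0\iota_0\|\le CH^{-96}$, and
$\|R_1\|\le C(1+\|R_0\|)$. For every orthogonal projection $P$ on
$\mathcal Y$,
\[
\|R_1\iota_1P\|\le C(1+\|R_0\iota_0P\|),\qquad
\|P\iota_1^*R_1\|\le C(1+\|P\iota_0^*R_0\|).
\]
\end{lemma}
\begin{proof}
Denote compressions to $\mathcal Y$ by hats. The resolvent $R_j$ exists if
and only if $I-\widehat F_jZ$ is invertible. In that case,
$\widehat R_j=(I-\widehat F_jZ)^{-1}\widehat F_j$ and
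$(I-\widehat F_jZ)^{-1}=I+\widehat R_jZ$. A Neumann series gives the existence
of $R_1$ and the first estimate. The others follow from
$R_1=F_1+F_1\iota_1Z\iota_1^*R_1=F_1+R_1\iota_1Z\iota_1^*F_1$.
\end{proof}

For a module with resolvent $R$, an output tip $x$, and an input tip $y$,
the \emph{transfer function} $G(x,y)$ is the active diagonal entry of the
kernel of $R$ at $(x,y)$, regarded as a function of $\lambda$. Let $P_x$
restrict the active component to the ball of radius $2$ about $x$. By
Lemma~\ref{lem:geom}(i), the kernel solves a scalar Helmholtz equation in
each variable on these balls. Interior elliptic estimates give
\begin{equation}\label{eq:elliptic}
\|G\|_{C^{2p}}\le C\|P_xRP_y\|
\end{equation}
on the product of the concentric unit balls. The same estimate applies to
wires and to differences of such kernels.

A \emph{chart} $(\D,w)$ consists of a domain
$\D\subset\{|\lambda|<E_0^{-1/4}\}$, symmetric about the real axis, and a
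function $w$ that is univalent near $\overline\D$ and maps $\D$ onto the unit
disc, with $w(0)=0$ and $w'(0)>0$. Let $\mathcal M_K$ be the space of
functions $\phi$ for which $w^K\phi$ is holomorphic near $\overline\D$. We
say that $\phi$ has \emph{type $K$} if, in addition, $w^K\phi$ has no zero in
$\overline\D$. We write $\phi\equiv\widetilde\phi$ if the difference is
holomorphic near $\overline\D$, and $\|\phi\|_\partial$ for the maximum of
$|\phi|$ on $\partial\D$. The derivative in the direction of a control $V$ is
denoted by $\partial_V$.

The following lemma turns an approximate pole of order $K$ into an exact one.

\begin{lemma}\label{lem:correct}
Write $K,E,H$ for $K_s,E_s,H_s$. Consider a module of level $s$ on an
admissible domain, and a chart $(\D,w)$. Suppose that $\partial\D$ avoids the
spectrum after any control $V$ with $\|V\|\le H^{-5}$ is added, and denote the
resulting transfer functions by $G_V$. Suppose also that each pair of tips
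has a model $\Phi_V$, holomorphic in $V$ with values in $C(\partial\D)$, such
that:
\begin{enumerate}
\item[(a)] $\Phi_0$ has type $K$, and on $\partial\D$ we have
$|\Phi_0|\ge E^{-10}$, $|\Phi_V/\Phi_0-1|\le1/4$, and
$|G_V-\Phi_V|\le H^{-90}$.
\item[(b)] There are real controls $V_1,\dots,V_K$ of norm at most $E$ with
$\partial_{V_k}\log\Phi\equiv w^{-k}$ at $V=0$, for one fixed pair of tips.
\end{enumerate}
Then we can add a real control of norm at most $H^{-79}$ so that every
transfer function $G$ has type $K$ and
$\|G/\Phi_0-1\|_\partial\le H^{-60}$. Moreover, for each
$\phi\in\mathcal M_K$, there is $V=\sum_ku_kV_k$ with
$|u_k|\le2\|\phi\|_\partial$ such that, for all pairs,
\[
\partial_V\log G\equiv\phi,\qquad
\|\partial_V\log G-\partial_V\log\Phi\|_\partial\le\|\phi\|_\partial.
\]
Here $G$ is differentiated at the corrected module and $\Phi$ at $V=0$.
\end{lemma}
\begin{proof}
1. For $u\in\mathbb C^K$ with $\|u\|_\infty\le H^{-6}$, put
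$V=\sum_ku_kV_k$ and $f_u:=\log(G_V/\Phi_0)$ on $\partial\D$. By (a),
$|f_u|\le1$, and $G_V$ has winding number $-K$. The order of a pole of $G_V$
is at most the multiplicity of the corresponding eigenvalue.
Lemma~\ref{lem:count} and the argument principle therefore show that all $K$
eigenvalues $\lambda_j$ lie in $\D$, that they are poles of $G_V$ with their
full multiplicities, and that $G_V$ has no zeros. With
$w_j:=w(\lambda_j)$, the quotient $G_V/\Phi_0$ is thus a zero-free
holomorphic function times $\prod_j(1-w_j/w)^{-1}$. Hence the coefficient of
$w^{-l}$ in $f_u$ is
\begin{equation}\label{eq:power}
S_l(u)=\frac1l\sum_{j=1}^Kw_j^l.
\end{equation}
It does not depend on the pair of tips, and it is real for real $u$.

2. By (a), $f_u$ differs from $\log(\Phi_V/\Phi_0)$ by $O(H^{-89})$. By
Cauchy's estimates in $u$, the derivative of $f_u$ at any point with
$\|u\|_\infty\le H^{-80}$ differs from the derivative of
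$\log(\Phi_V/\Phi_0)$ at $0$ by $O(H^{-68})$, as an operator from
$\ell^\infty$ to $C(\partial\D)$. By (b), the map $S=(S_1,\dots,S_K)$
satisfies $S(0)=O(H^{-89})$ and $DS=I+O(H^{-68})$ on this set. Thus
$u\mapsto u-S(u)$ is a contraction of the real cube
$\|u\|_\infty\le H^{-80}$. At its fixed point, Newton's identities give
$w_1=\dots=w_K=0$, and Cauchy's estimate gives $f_u=O(H^{-74})$.

3. At this point, differentiating the factorization in step~1 shows that
$\partial_V\log G\in\mathcal M_K$, with polar coefficients given by $DS$. The
polar coefficients of $\phi$ are at most $\|\phi\|_\partial$ in modulus.
Applying $(DS)^{-1}$ to them gives the required $u_k$.
\end{proof}

\subsection{The doubling argument}
We can now prove the main result of this section.

\begin{theorem}\label{thm:module}
The controls and signs in the construction can be chosen so that each $B_s$
has a chart $(\D,w)$ with the following properties. Here $K=K_s$, $E=E_s$,
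$H=H_s$, the resolvent is taken on $\R^m$, and $x,x'$ and $y,y'$ range over
the output and input tips, respectively.
\begin{enumerate}
\item[(i)] Every $G(x,y)$ has type $K$.
\item[(ii)] On $\partial\D$,
\[
\|R\|\le H^2,\qquad\|P_xR\|,\ \|RP_y\|\le H,\qquad\|P_xRP_y\|\le E,\qquad
|G(x,y)|\ge E^{-10}.
\]
\item[(iii)] On $\overline\D$, both $|G(x,y)/G(x',y)|$ and
$|G(x,y)/G(x,y')|$ are at most $2-1/(2K)$.
\item[(iv)] For each $\phi\in\mathcal M_K$, there is a control $V$ with
$\|V\|\le E\|\phi\|_\partial$ such that, for all $x,y$,
\[
\partial_V\log G(x,y)\equiv\phi,\qquad
\|\partial_V\log G(x,y)\|_\partial\le E\|\phi\|_\partial.
\]
\end{enumerate}
Furthermore, the numbers $a_s:=1/w'(0)$ satisfy $\inf_sa_s>0$.
\end{theorem}
\begin{proof}
1. \emph{Level zero.} For fixed small $v$, the top eigenvalue of
$\Delta+B_0$ tends, as $d_0\to\infty$, to that of $L_\infty+v\chi_1$, which is
strictly increasing in $v$. Hence some $v=o(1)$ makes it zero. Its positive
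normalized eigenfunction $\varphi$ tends to $\varphi_\infty$ in $L^2$. By the
symmetry of the cube, $\varphi$ takes the same value $t\le C$ at all tips.

The function $\varphi$ is obtained by applying the Green function of the cube
potential without its well to $(\mu\chi_0+v\chi_1)\varphi\ge0$. This Green
function dominates that of a wire from $0$ to a tip, so
Lemma~\ref{lem:wire} gives $t\ge cE^{-2}$. Put $a_0:=t^2E^{-1/2}$,
$\D:=\{|\lambda|<a_0\}$, and $w:=\lambda/a_0$. On $\overline\D$, the resolvent
is $\lambda^{-1}(\cdot,\varphi)\varphi$ plus a holomorphic operator of norm at
most $C$. Thus $G(x,y)=t^2\lambda^{-1}(1+O(E^{-1/2}))$, and
$\|P_x\varphi\|,\|P_y\varphi\|\le Ct$ by Harnack's inequality. This proves
(i)--(iii). For $V=u\chi_1$, the identity $\partial_VR=RVR$ gives
\[
\partial_V\log G(x,y)=\frac u\lambda\Big(\int\chi_1\varphi^2dx\Big)(1+o(1)),
\]
where the last factor is holomorphic and equals $1$ at $0$. The residue of
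$\phi\in\mathcal M_1$ is at most $a_0\|\phi\|_\partial$ in modulus, so (iv)
follows.

2. \emph{The new chart.} Assume (i)--(iv) at level $s$, and mark quantities
of level $s+1$ by the subscript $+$. Put $X:=G(x_*,y_*)$. Let $\tau(\lambda)$
be the product of the four coupler strengths and the three wire kernels
along the link from $x_*$ to $y_*$ in copy~1. Let $g(\lambda)$ be $E^{-5}$
times the end-to-end kernel of a lead; all leads are congruent. By
Lemma~\ref{lem:wire},
\begin{equation}\label{eq:gains}
E^{-10}\le|\tau|\le E^{-4},\qquad E^{-7}\le|g|\le E^{-5}
\qquad\text{on }\overline\D.
\end{equation}
The function $Y:=\tau X$ has type $K$, and $E^{-20}\le|Y|\le CE^{-3}$ on
$\partial\D$. Choose the free sign in the link so that $w^KY$ is positive at
$0$. Define
\[
Y_0:=100K,\qquad w_+:=(Y_0/Y)^{1/K},\qquad
\D_+:=\{\lambda\in\D:|w_+|<1\},
\]
using the branch with $w_+'(0)>0$. The holomorphic function $w_+$ has just
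one zero, which is simple, and $|w_+|>1$ on $\partial\D$. By Rouch\'e's
theorem, $(\D_+,w_+)$ is a chart. The minimum modulus principle for
$(w/w_+)^K=w^KY/Y_0$ gives $a_{s+1}\ge a_sE^{-21/K}$. Since
$\sum_sd_s/K_s<\infty$, the numbers $a_s$ stay bounded away from zero.

By (i) and Lemma~\ref{lem:count}, $R/X$ is holomorphic on $\overline\D$. On
$\partial\D_+$, we have $|X|=Y_0/|\tau|\le E^{11}$. The maximum principle and
(ii) therefore give
\begin{equation}\label{eq:inner}
\|R\|\le H^2E^{21},\qquad\|P_xR\|,\ \|RP_y\|\le HE^{21},\qquad
\|P_xRP_y\|\le E^{22}\qquad\text{on }\partial\D_+.
\end{equation}

3. \emph{The model.} We identify copy~2 with copy~1 by reflection. A control
at level $s+1$ is then a pair $V=(V^1,V^2)$. Let $G^j$ and $X^j$ be the
transfer functions of copy $j$ with control $V^j$. If $\|V\|\le H_+^{-5}$, the
resolvents in \eqref{eq:inner} change by at most $H_+^{-1}$, and so the
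transfer functions change by $O(H_+^{-1})$.

Take a new output tip attached to the tip $x$ of copy $j$, and a new input
tip attached to the tip $y$ of copy $k$. If the pieces interacted only
through point couplers, their transfer function would be
\begin{equation}\label{eq:model}
\Phi_V:=g^2\left[\delta_{jk}G^j(x,y)+(-1)^{j-1}
\frac{\tau\,G^j(x,y_*)\,G^k(x_*,y)}{1-\tau(X^1-X^2)}\right].
\end{equation}
Indeed, for a unit source at $y$, the sum $q$ of the outputs of the copies at
$x_*$ satisfies $q=G^k(x_*,y)+\tau(X^1-X^2)q$.

For $V=0$, the denominator is $1$. By (iii), the first term in the bracket
is at most $4/|Y|\le4/Y_0$ times the second in modulus throughout
$\overline{\D_+}$. Hence $\Phi_0$ has type $2K$. By (iii) and
\eqref{eq:gains}, on $\partial\D_+$,
\begin{equation}\label{eq:size}
\tfrac15Y_0^2E^4\le|\Phi_0/g^2|\le5Y_0^2E^{10},\qquad|\Phi_0|\ge2E^{-10},
\qquad\Phi_V/\Phi_0=1+O(H_+^{-1}).
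\end{equation}
The ratios in (iii), formed from $\Phi_0$, are at most
\begin{equation}\label{eq:ratio}
\Big(2-\frac1{2K}\Big)\frac{1+4/Y_0}{1-4/Y_0}\le2-\frac3{10K}.
\end{equation}

4. \emph{Controls for the model.} For $1\le l\le2K$, we find a control with
$\partial_V\log\Phi\equiv w_+^{-l}$ for the pairs with $j\ne k$. Write
$V^1=(V_{\rm e}+V_{\rm o})/2$ and $V^2=(V_{\rm e}-V_{\rm o})/2$, where
$V_{\rm e}$ and $V_{\rm o}$ are given by (iv) for targets $\phi_{\rm e}$ and
$\phi_{\rm o}$. The function $h:=\partial_{V_{\rm o}}\log X-\phi_{\rm o}$ is
holomorphic. For $j\ne k$, formula \eqref{eq:model} gives
\[
\partial_V\log\Phi
=\partial_{V^j}\log G(x,y_*)+\partial_{V^k}\log G(x_*,y)
+Y\partial_{V_{\rm o}}\log X
\equiv\phi_{\rm e}+Y(\phi_{\rm o}+h).
\]
For $l\le K$, take $\phi_{\rm o}=0$ and $\phi_{\rm e}=w_+^{-l}$. For $l>K$,
first take $\phi_{\rm o}=w_+^{K-l}/Y_0$, so that $Y\phi_{\rm o}=w_+^{-l}$ and
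$|h|\le(E+1)/Y_0$ on $\overline\D$. Then take $\phi_{\rm e}=-Yh$.

All these targets belong to $\mathcal M_K$ and have modulus at most $1$ on
the old boundary $\partial\D$, where $|Y|\le CE^{-3}$. Thus $\|V\|\le E$, and
the holomorphic remainders in (iv) are $O(E)$ throughout $\D$. On the new
boundary $\partial\D_+$, the functions $\phi_{\rm e}$, $\phi_{\rm o}$, and
$Y(\phi_{\rm o}+h)$ are $O(E)$. Each nonzero term in the bracket of
\eqref{eq:model} therefore has logarithmic derivative $O(E)$ there. Since the
second term dominates,
\begin{equation}\label{eq:logder}
|\partial_V\log\Phi|\le CE\qquad\text{on }\partial\D_+
\text{ for all pairs of tips}.
\end{equation}
By conjugation symmetry, we may replace $V$ by its real part.

5. \emph{Replacing point couplers by couplers.} Fix
$\lambda\in\partial\D_+$ and $\|V\|\le H_+^{-5}$. Give each piece its own copy
of $L^2(\R^m)^2$. Let $\mathbf R$ be the direct sum of their resolvents, and
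let $W$ be the sum of the $J$ new couplers, acting between the appropriate
pieces. Let $P$ restrict to the unit balls on which these couplers read, and
put $\mathcal T:=P\mathbf RW$. Within each piece, the reading points are far
from the writing points. By \eqref{eq:elliptic} and \eqref{eq:inner},
$\mathcal T$ maps $L^2$ to $C^p$ with norm at most $CE^{22}$.

Replacing the couplers by point masses gives an operator
$\mathcal T_0=\mathcal P\mathcal E$ on $C^p$, where $\mathcal E$ evaluates at
the $J$ centers and $\|\mathcal P\|\le CE^{22}$. By \eqref{eq:point},
$\|\mathcal T-\mathcal T_0\|_{C^p\to C^p}\le CE^{22}H_+^{-100}$. The directed
graph of the matrix $T:=\mathcal E\mathcal P$ has only two simple cycles, and
both pass through the crossbar. Hence
\[
\det(I-T)=1-\tau(X^1-X^2)=1+o(1).
\]
Cramer's rule, the identity
$(I-\mathcal T_0)^{-1}=I+\mathcal P(I-T)^{-1}\mathcal E$, and a Neumann series
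show that $(I-\mathcal T)^{-1}$ has norm at most $CE^{22J}$ on $C^p$. Since
$(I-\mathcal T)^{-1}=I+(I-\mathcal T)^{-1}\mathcal T$, its norm on $L^2$ is at
most $CE^{22(J+1)}$. The coupled resolvent on the direct sum is
$R_0=\mathbf R+\mathbf RW(I-\mathcal T)^{-1}P\mathbf R$. For new tips $x,y$,
\eqref{eq:inner} now gives
\begin{equation}\label{eq:R0}
\|R_0\|\le CH^2E^{22(J+3)},\qquad
\|P_xR_0\|,\ \|R_0P_y\|\le CHE^{22(J+3)}.
\end{equation}

In the formula for $P_xR_0P_y$, replace $\mathcal T$ by $\mathcal T_0$ and $W$
by point masses. By \eqref{eq:param} and \eqref{eq:point}, this changes the
kernel by $O(H_+^{-98})$. The resulting kernel is the bracket in
\eqref{eq:model} times $E^{-10}$ and two lead kernels of modulus at most $1$.
It equals $\Phi_V$ at the tips. By \eqref{eq:size}, we also obtain
$\|P_xR_0P_y\|\le CY_0^2$.

6. \emph{Returning to one copy of $\R^m$.} Let $\mathcal Y$ be the direct sum
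of the $L^2$ spaces of the first and second supports of all pieces. By
Lemma~\ref{lem:geom}, it embeds isometrically both in the direct sum of
step~5 and in $L^2(\R^m)^2$. In both spaces, our operator is $\Delta-I$ plus
the same bounded operator $Z$ on $\mathcal Y$. The compressed free resolvents
differ only between points at least $\eta d_s$ apart, and their kernels are
dominated by that of $(\frac12-\Delta)^{-1}$. By Schur's test, the difference
has norm at most $Ce^{-\eta d_s/2}=CH_+^{-100}$.

Apply Lemma~\ref{lem:decouple} at level $s+1$. By \eqref{eq:param} and
\eqref{eq:R0}, the operator bounds in (ii) hold at level $s+1$ for every
control with $\|V\|\le H_+^{-5}$. By \eqref{eq:elliptic}, the actual transfer
functions satisfy $|G_V-\Phi_V|\le H_+^{-90}$ on $\partial\D_+$.

Steps 3 and 4 supply the other hypotheses of Lemma~\ref{lem:correct}. That
lemma provides the control that completes $B_{s+1}$ and proves (i). The last
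bound in (ii) follows from \eqref{eq:size}. Property (iii) follows from
\eqref{eq:ratio} and the maximum principle. Finally, \eqref{eq:logder} gives
(iv) with the constant $CKE\le E^\vartheta=E_+$. This closes the induction.
\end{proof}

\section{Lower Bound on the Number of Cells}
We now fix $d_0$, depending only on $m$, and place a rescaled module inside
$\Omega$.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $n=2$, and $A=I$. There exist $c,C>0$, depending only on $m$,
with the following property. If $\Omega$ contains a ball of radius $r_0$ and
$\beta\ge C/r_0^2$, then there are an integer $K\ge cr_0^m\beta^{m/2}$ and a
smooth coefficient $B_*$, of norm at most $\beta/2$ and Lipschitz constant at
most $C\beta^{3/2}$, such that:
\begin{enumerate}
\item[(i)] $L_{B_*}$ has the eigenvalue $0$ with a single Jordan block, of
size $K$. Its other eigenvalues satisfy $\re\lambda\le-c\beta$.
\item[(ii)] For every $\epsilon\in(0,c]$, there is a coefficient $F$ with
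$\|F\|\le\beta\epsilon^K$ and $\omega(B_*+F)\ge c\beta\epsilon$.
\item[(iii)] For every $b\in\R$, every grid description of $B_*+bI$ with $N$
cells has a consistent coefficient $\widetilde B$ with
$\omega(\widetilde B)\ge b+c\beta N^{-2/K}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof, $o(\cdot)$ refers to $s\to\infty$. With $K=K_s$, $E=E_s$, and
$H=H_s$, we have $H=e^{o(K)}$.

1. \emph{The Dirichlet condition.} Let $\Omega'$ be a bounded admissible
domain at level $s$. The support of $B_s+I$ is at distance at least $d_s$
from $\partial\Omega'$. The difference between the kernels of
$(\lambda+1-\Delta)^{-1}$ on $\R^m$ and on $\Omega'$ is dominated by the
corresponding difference for $(\frac12-\Delta)^{-1}$. By the maximum
principle, the row integrals of the latter are at most $Ce^{-d_s/2}$ on that
support. Hence Lemma~\ref{lem:decouple} applies on $\partial\D$.

We can therefore use Lemma~\ref{lem:correct} on $\Omega'$, with the transfer
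functions on $\R^m$ as models. Its hypotheses follow from
Theorem~\ref{thm:module}. We obtain a coefficient $B$ whose Dirichlet
transfer functions have type $K$, with $\|R\|\le CH^2$ and
$|G|\ge E^{-10}/2$ on $\partial\D$. By Lemma~\ref{lem:count}, the spectrum in
$\re\lambda\ge-c_0/2$ consists of one Jordan block of size $K$ at $0$.

2. \emph{A sensitive ball.} Fix a pair of tips $x,y$. Add to the $(1,1)$
entry a function $q$, supported within distance $1$ of the well centers, with
$\|q\|\le H^{-6}$. Then $|\log(G_q/G)|\le H^5\|q\|$ on $\partial\D$. As in
\eqref{eq:power}, the perturbed eigenvalues lie in $\D$, and their images
$w_j$ have power sums $S_l=l^{-1}\sum_jw_j^l$ given by the polar coefficients
of this logarithm. Thus
\begin{equation}\label{eq:Sq}
|S_l|\le H^5\|q\|,\qquad S_K=\int q\Psi\,d\xi+O(H^{12}\|q\|^2),\qquad
\Psi(\xi):=\frac1{2\pi\mathrm i}\oint_{\partial\D}w^{K-1}
\frac{R(x,\xi)R(\xi,y)}{G(x,y)}\,dw.
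\end{equation}
Here the kernels are taken in the first component at $\xi$ and in the active
component at the tips. The function $\Psi$ is real. Interior elliptic
estimates bound its $C^1$ norm on the unit balls about the well centers by
$CH^4E^{10}\le H^5$.

For $\phi=w^{-K}$, Lemma~\ref{lem:correct} gives a control $V$ with
$\|V\|\le2KE$ and $\int V\Psi\,d\xi=1$. Its support has measure at most $CK$.
Hence $|\Psi|\ge c/(K^2E)\ge2/H$ at some point within distance $1/2$ of a
well center. On the ball $U$ of radius $H^{-6}$ about this point, $\Psi$ has
constant sign and $|\Psi|\ge1/H$.

3. \emph{Motion of the eigenvalues.} We claim that there is an absolute
constant $\epsilon_0\in(0,1/4]$ such that, for large $s$,
\begin{equation}\label{eq:motion}
\omega\big(B-\epsilon^K\diag(1_S,0)\big)\ge c\epsilon
\end{equation}
for all $\epsilon\in(0,\epsilon_0]$ and all measurable $S\subset U$ with
$|S|\ge|U|/2$.

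For $q=-\epsilon^K1_S$, \eqref{eq:Sq} gives $|S_l|\le e^{o(K)}\epsilon^K$ and
$|S_K|\ge e^{-o(K)}\epsilon^K$. Write
$\mathcal Q(\zeta):=\prod_j(\zeta-w_j)=\zeta^K+\sum_{l=1}^Kb_l\zeta^{K-l}$. We
have $1+\sum_lb_lt^l=\exp(-\sum_{l\le K}S_lt^l)$ modulo $t^{K+1}$, and so
$\sum_l|b_l+S_l|\le(\sum_{l\le K}|S_l|)^2$. Consequently,
\[
\epsilon_1:=\Big(\sum_l|b_l|\Big)^{1/K}=(1+o(1))\epsilon,\qquad
\prod_j|w_j|=|b_K|\ge e^{-o(K)}\epsilon_1^K.
\]
Since $|w_j|<1$ and $\mathcal Q(w_j)=0$, we also have $|w_j|\le\epsilon_1$.

Suppose that $\re w_j\le\epsilon_1/8$ for all $j$. Then
$|2\epsilon_1-w_j|^2\ge\frac72\epsilon_1^2+|w_j|^2\ge\frac92|w_j|^2$, and
therefore
\[
(9/2)^{K/2}e^{-o(K)}\epsilon_1^K\le|\mathcal Q(2\epsilon_1)|
\le(2^K+1)\epsilon_1^K.
\]
This is impossible for large $K$, so some $w_j$ has real part greater than
$\epsilon_1/8$. Koebe's growth theorem for the univalent inverse of $w$ gives
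$|\lambda-a_sw|\le Ca_s|w|^2$ for $|w|\le1/2$, with an absolute constant $C$.
For small $\epsilon_0$, the corresponding eigenvalue thus has real part at
least $a_s\epsilon/10$. Since $\inf_sa_s>0$, this proves \eqref{eq:motion}.

4. \emph{Consistency with a grid.} On $U$, only the $(1,1)$ entry of $B$
varies. The controls are small and $\chi_0=2-\|\cdot\|^2$ on the unit ball, so
$B_{11}(\xi)+\frac\mu2\|\xi\|^2$ is concave on $U$. Take a grid description
of $B$ with $N$ cells, and let $T_k$ be the set of points of $\Omega_k\cap U$
at which \eqref{eq:grid} holds. Let $S$ consist of the points $\xi\in T_k$,
for any $k$, such that both $\xi\pm\delta e_1$ lie in the convex hull of
$T_k$. On each line parallel to $e_1$, the set $T_k\setminus S$ has length at
most $2\delta$. Hence $|S|\ge|U|/2$ for $\delta:=cH^{-6}/N$ with $c$ small.

A point $\xi\in S\cap T_k$ is a convex combination $\sum_it_i\xi_i$ of points
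of $T_k$ with $\sum_it_i\|\xi_i-\xi\|^2\ge\delta^2$. By concavity,
\[
\sum_it_iB(\xi_i)=B(\xi)-\diag(t,0)\qquad
\text{for some }t\ge\mu\delta^2/2.
\]
Since $\mathbf B_k$ is affine, this matrix is within $\rho_k$ of
$\mathbf B_k(\xi)$. So is $B(\xi)$, and hence so is the segment between them.
Thus $B-\diag(t1_S,0)$ is consistent whenever $0\le t\le\mu\delta^2/2$. For
large $s$, this range contains $t=\epsilon_0^KN^{-2}$ for every $N$. By
\eqref{eq:motion} with $\epsilon=\epsilon_0N^{-2/K}$, the resulting
coefficient has $\omega\ge cN^{-2/K}$.

5. \emph{Rescaling.} Let $C_1\ge1$ bound $\|B\|$ at all levels, and define $h$
by $h^{-2}=\beta/(2C_1)$. By Lemma~\ref{lem:geom}, the points of depth at most
$3d_s$ lie in a ball of radius $C_22^{s/m}$ about $0$. Choose the largest $s$
with $C_22^{s/m}<r_0/h$. Then $K\ge cr_0^m\beta^{m/2}$, and $s$ is as large as
required above if $r_0^2\beta$ is large. Let $x_0$ be the center of the given
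ball, and set
\[
\Omega':=(\Omega-x_0)/h,\qquad B_*(x):=h^{-2}B\big((x-x_0)/h\big).
\]
This multiplies all eigenvalues by $h^{-2}$. Rescaling and adding $bI$ carry
grid descriptions to grid descriptions. Steps 1, 3, and 4 therefore give (i),
(ii), and (iii).
\end{proof}

Combining the two bounds, we obtain the worst-case cost of gridding.

\begin{corollary}\label{cor:sharp}
Let $m\ge2$, $n=2$, and $A=I$. There exist $c_1,c_2,c_3,\beta_0>0$, depending
only on $\Omega$, such that the following holds for $\beta\ge\beta_0$ and
$0<\gamma\le c_3\beta$. If $\mathcal C(B)$ is any one of $N(B)$,
$\beta/r(B)$, and $M(B)$, then
\[
\Big(\frac\beta\gamma\Big)^{c_1\beta^{m/2}}
\le\sup\big\{\mathcal C(B):\|B\|\le\beta,\ \omega(B)\le-\gamma\big\}
\le\Big(\frac\beta\gamma\Big)^{c_2\beta^{m/2}}.
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds,
take $c\le1$ from Theorem~\ref{thm:lower}, and put $c_3:=c^2/4$ and
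$B:=B_*-\gamma I$. By (iii), a conclusive description satisfies
$c\beta N^{-2/K}<\gamma$. Hence
$N(B)\ge(c\beta/\gamma)^{K/2}\ge(\beta/\gamma)^{K/4}$. Next, apply (ii) with
$\epsilon:=2\gamma/(c\beta)\le(\gamma/\beta)^{1/2}\le c/2$. Then
$\omega(B+F)\ge\gamma$, and so $\beta/r(B)\ge\epsilon^{-K}$. By
\eqref{eq:Duhamel}, $M(B)\ge\gamma/(\beta\epsilon^K)\ge\epsilon^{2-K}$.
\end{proof}

\begin{remark}[Complexity of gridding tests]
The examples in \cite{Wakaiki} measure conservatism by the largest $b$ for
which a coefficient shifted by $bI$ is certified. For $B_*$, the true
threshold is $0$, and the plain $L^2$ energy certifies every $b<-\beta/2$. By
\eqref{eq:gap}, a gridding test with $2^{K/2}$ cells still loses at least
$c\beta/2$. Thus exponentially many cells in $\beta^{m/2}$ improve on the
energy estimate by at most a constant factor. Integral kernels, other
multipliers, and adaptive cells cannot change this, because the grid data are
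shared with a system that is not exponentially stable.
\end{remark}

\begin{remark}[Scope of the bounds]
Two components are necessary: for $n=1$, self-adjointness gives $M(B)=1$ and
$r(B)=-\omega(B)$. The lower bound is not proved for $m=1$, and it does not
restrict tests that use an exact formula for $B$. Its constants are very
small, so it does not explain the numerical gaps reported in \cite{Wakaiki}.
The upper bound on $N(B)$ concerns the information in the grid; it does not
assert that the LMIs of \cite{Wakaiki} become feasible.
\end{remark}

\section{Conclusion}
On every bounded open set of dimension $m\ge2$, a two-component parabolic
system with a large reaction bound $\beta$ can have a leading Jordan block of
size proportional to $\beta^{m/2}$. For small relative margins, this
determines the logarithms of the worst-case number of cells, overshoot, and
inverse relative stability radius up to constant factors. It remains open to
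find the sharp dependence on the number of components, and to identify
structural conditions on $B$ under which polynomially many cells suffice.

\end{document}
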